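\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Cancellative Chains and Memoryless Zero-Latency\\Codes for Parallel Lines with Skews}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zero-error capacity of parallel asynchronous lines satisfying the no switch assumption is known to approach $\log_2\phi\approx0.694$ per line as the number of lines grows. We ask what remains of this rate when every transmission is encoded separately and decoded without delay. For synchronous lines on which a skewed pulse spills into the next slot of an on--off receiver, we prove that the zero-latency rate drops from $\log_2\phi$ to exactly $\log_2\frac32\approx0.585$. Under the no switch assumption we prove that it drops to at most $\log_2\frac32$.

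Both statements come from a sharp extremal theorem. Let $\A_1,\ldots,\A_w$ be families of subsets of an $n$-set such that $A\cup B$ determines $A\in\A_i$ for each fixed $B\in\A_{i+1}$. Then $\prod_i|\A_i|\leq(2(3/2)^{w-1})^n$, and for every fixed $w$ this is attained up to a factor $2^{o(n)}$. Chains of period one and two give the Frankl--F\"uredi bound and the recent Fang--Huang theorem on cancellative pairs.
\end{abstract}

\section{Introduction}

Write $\phi=\frac12(1+\sqrt5)$, and write $F_w$ for the number of binary strings of length $w$ with no two adjacent ones. Engelberg and Keren \cite{ek} gave a zero-error, zero-latency scheme of asymptotic rate $\log_2\phi$ per line for the asynchronous channel with arbitrary skews (AAS). Kova\v{c}evi\'c \cite{kov} showed that this rate is optimal. His proof computes the zero-error capacity of an auxiliary synchronous channel whose slots come in groups of $w$, which turns out to be
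\begin{equation}
\label{eq:fib}
  \tfrac1w\log_2F_w\ \longrightarrow\ \log_2\phi\qquad(w\to\infty).
\end{equation}
The optimal codes in \cite{kov} have memory: what a line may carry depends on what it carried before. The earlier codes of Blaum and Bruck \cite{bb} encode each transmission separately, but tolerate only a limited number of skews.

We determine the price of separate encoding under arbitrarily many skews, for the variant of the synchronous channel described next. Its zero-latency capacity is again \eqref{eq:fib}. We prove that under separate encoding the numbers $F_w=2,3,5,8,\ldots$ are replaced by exactly $2(3/2)^{w-1}=2,3,\frac92,\frac{27}4,\ldots$\,. For the AAS channel itself we obtain the corresponding upper bound.

The channel has $n$ lines and is used for a group of $w$ slots. In slot $k$ the transmitter sends a word $x_k\in\{0,1\}^n$, where $1$ stands for a pulse that fills the slot. Each pulse either arrives on time or is skewed, that is, delayed by half a slot. Any set of pulses may be skewed. The receiver knows the slot boundaries, but records only whether a slot of a line contains some signal. A skewed pulse is therefore seen in its own slot and in the next one, and the possible outputs are the words $y_k$ satisfying
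\begin{equation}
\label{eq:channel}
  x_k\leq y_k\leq x_k\vee x_{k-1},\qquad x_0=0.
\end{equation}
Here $\leq$ and the OR operation $\vee$ are coordinatewise.

A \emph{zero-latency code} is a set of sequences $(x_1,\ldots,x_w)$ for which $y_1,\ldots,y_k$ always determine $x_k$. Equivalently, two codewords that first differ in slot $k$ must satisfy
\begin{equation}
\label{eq:zl}
  x_k\vee x_{k-1}\neq x'_k\vee x_{k-1}.
\end{equation}
The condition is necessary because all pulses may be skewed. It is sufficient because a receiver that knows $x_{k-1}$ can form $y_k\vee x_{k-1}=x_k\vee x_{k-1}$.

The largest zero-latency code has $F_w^n$ codewords. Indeed, the sequences with no two consecutive pulses on any line satisfy \eqref{eq:zl}. Conversely, the mapping given by $\tilde x_0=0$ and $\tilde x_k=x_k\wedge\neg\tilde x_{k-1}$ takes values among these sequences. It is injective on every zero-latency code, by \eqref{eq:zl} and $\tilde x_{k-1}\leq x_{k-1}$.

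A code is \emph{memoryless} if it is a Cartesian product of $w$ codebooks, which may differ from slot to slot. Let $M_w$ be the limit, as $n\to\infty$, of $\frac1{nw}\log_2$ of the largest size of a memoryless zero-latency code. Theorem~\ref{thm:main} shows that this limit exists.

Say that $\A\subseteq\{0,1\}^n$ is \emph{cancellative with respect to} $\B\subseteq\{0,1\}^n$ if $x\mapsto x\vee b$ is injective on $\A$ for each $b\in\B$. A \emph{cancellative chain} is a sequence of nonempty families $\A_1,\ldots,\A_w$ in which $\A_i$ is cancellative with respect to $\A_{i+1}$ for all $i<w$. By \eqref{eq:zl}, the memoryless zero-latency codes are precisely the products $\A_w\times\cdots\times\A_1$ of cancellative chains.

Three special cases are known. If a family is cancellative with respect to itself, its size is at most $(3/2)^n$ by the argument of Frankl and F\"uredi \cite{ff}, and Tolhuizen \cite{tol} showed that the base $3/2$ is optimal. Two families that are cancellative with respect to each other form a cancellative pair, or a non-adaptive zero-error code for the binary multiplying channel. Holzman and K\"orner \cite{hk} bounded the product of their sizes by $2.3264^n$, and Janzer \cite{jan} by $2.2682^n$. Fang and Huang \cite{fh} recently proved the sharp bound $(9/4)^n$; see \cite{chang} for a second proof. Finally, Mond, Souza and Versteegen \cite[Thm~1.4]{msv} showed that the maximum product for chains of length two is $3^{n-o(n)}$.

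These results do not determine the growth rate of long chains. Neighbors in a chain are cancellative in one direction only, so the bound available for them is $3^n$ and not $(9/4)^n$. It gives $\frac12\log_23$ per slot, which is weaker even than \eqref{eq:fib}.

Our starting point is an inequality of Holzman and K\"orner \cite{hk}. Let $H$ denote entropy in nats, and let $h$ and $h_2$ be the binary entropy functions in nats and in bits. Let $X_i$ have any distribution on the $i$'th family of a cancellative chain. Put $r_{ij}=\Pr\{X_{ij}=0\}$ and $r_{w+1,j}=1$. Then
\begin{equation}
\label{eq:hk}
  H(X_i)\leq\sum_{j=1}^n r_{i+1,j}\,h(r_{ij}),\qquad 1\leq i\leq w.
\end{equation}
For $i=w$ this is subadditivity. For $i<w$ and each $b\in\A_{i+1}$, the coordinates with $b_j=0$ determine $X_i$, so $H(X_i)\leq\sum_{j:b_j=0}h(r_{ij})$; now average over $b$. Applied directly to uniform distributions, \eqref{eq:hk} leaves room for the rate $\max_r rh_2(r)\approx0.617$. We shall apply it after reweighting the families one line at a time.

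\section{The results}

\begin{theorem}
\label{thm:main}
For all $n,w\geq1$, every cancellative chain $\A_1,\ldots,\A_w\subseteq\{0,1\}^n$ satisfies
\begin{equation}
\label{eq:main}
  \prod_{i=1}^w|\A_i|\leq\Big(2\big(\tfrac32\big)^{w-1}\Big)^n.
\end{equation}
For every fixed $w$, this bound is attained up to a factor $2^{o(n)}$ as $n\to\infty$. Consequently,
\[
  M_w=\log_2\tfrac32+\tfrac1w\log_2\tfrac43 .
\]
\end{theorem}

The proof rests on two lemmas. The first is an inequality for a single line. A \emph{weighting} of length $i$ is a sequence $\omega$ of $i$ pairs $(\alpha_k,\beta_k)$ of non-negative numbers. They are the weights given to the symbols $0$ and $1$ in the $k$'th family. For $\rho\in[0,1]$ define
\begin{equation}
\label{eq:V}
  V_\omega(\rho)=\sup_{r\in[0,1]^i}\ \prod_{k=1}^i e^{r_{k+1}h(r_k)}\alpha_k^{r_k}\beta_k^{1-r_k},
\end{equation}
where $r_{i+1}=\rho$ and $0^0=1$. Given $p_1,\ldots,p_i\in[0,1]$, define also
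\[
  \Gamma_\omega=\prod_{k=1}^i\tfrac32\big(p_k\alpha_k+(1-p_k)\beta_k\big).
\]

\begin{lemma}
\label{lem:line}
For every $w$ and all $p_1,\ldots,p_w\in[0,1]$ there is a weighting $\omega$ of length $w$ with $\Gamma_\omega>0$ and $V_\omega(1)\leq\frac43\Gamma_\omega$.
\end{lemma}

The second lemma is Tolhuizen's construction \cite{tol}, written for several families. Let $D$ be a directed graph on $\{1,\ldots,k\}$, with loops allowed. A \emph{$D$-system} consists of nonempty families $\A_1,\ldots,\A_k\subseteq\{0,1\}^n$ such that $\A_i$ is cancellative with respect to $\A_j$ for every arc $i\to j$.

\begin{lemma}
\label{lem:construction}
Fix $D$ and $\xi_1,\ldots,\xi_k\in[0,1]$. Let $\xi_i^*=\max\{\xi_j:i\to j\}$, with $\max\emptyset=0$. There are $D$-systems with
\[
  \log_2|\A_i|\geq n\big(h_2(\xi_i)-\xi_i^*\big)-o(n),\qquad 1\leq i\leq k.
\]
\end{lemma}
\begin{IEEEproof}
Put $a_i=\lfloor\xi_in\rfloor$, $a_i^*=\lfloor\xi_i^*n\rfloor$ and $c=\lceil\log_22k\rceil$. Choose a uniformly random $(n+c)\times n$ matrix over $\mathbb F_2$, and let $L_a$ consist of its first $a+c$ rows. Call a word of weight $a$ \emph{good} if the columns of $L_a$ indexed by its support are linearly independent. A given word fails to be good with probability at most $2^a2^{-a-c}\leq\frac1{2k}$. Hence we can fix a matrix for which, for every $i$, at least half of the words of weight $a_i$ are good.

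Let $\A_i$ be a largest set of good words $x$ of weight $a_i$ with a common value of $L_{a_i^*}x$. Then $|\A_i|\geq\binom n{a_i}2^{-a_i^*-c-1}$. Suppose that $i\to j$ and $x\vee b=x'\vee b$, where $x,x'\in\A_i$ and $b\in\A_j$. The difference $x-x'$ is supported inside the support of $b$, and $L_{a_j}(x-x')=0$ because $a_j\leq a_i^*$. Since $b$ is good, $x=x'$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, assuming Lemma~\ref{lem:line}]
Assign to each line $j$ a weighting $\omega^j=(\alpha_{ij},\beta_{ij})_{i=1}^w$, and set
\[
  Z_i=\sum_{x\in\A_i}\ \prod_{j:x_j=0}\alpha_{ij}\prod_{j:x_j=1}\beta_{ij}.
\]
Suppose that all $Z_i$ are positive. Let $X_i$ take each value in $\A_i$ with probability proportional to its term in $Z_i$. With $0\ln0=0$ we have
\[
  \ln Z_i=H(X_i)+\sum_{j}\big(r_{ij}\ln\alpha_{ij}+(1-r_{ij})\ln\beta_{ij}\big).
\]
Summing over $i$ and using \eqref{eq:hk} and \eqref{eq:V}, we get
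\begin{equation}
\label{eq:ZV}
  \prod_{i=1}^wZ_i\leq\prod_{j=1}^nV_{\omega^j}(1).
\end{equation}

We choose the weightings successively. Start with all weights equal to $1$, so that $Z_i=|\A_i|$. At step $j=1,\ldots,n$, let $p_i$ be the fraction of the current $Z_i$ contributed by the words with $x_j=0$. Replace the weights on line $j$ by the weighting $\omega^j$ that Lemma~\ref{lem:line} provides for these $p_i$. This multiplies $\prod_iZ_i$ by $(2/3)^w\Gamma_{\omega^j}$, so all $Z_i$ stay positive. After $n$ steps, \eqref{eq:ZV} gives
\[
  \prod_{i=1}^w|\A_i|\cdot\prod_{j=1}^n\big(\tfrac23\big)^w\Gamma_{\omega^j}
  \leq\prod_{j=1}^n\tfrac43\Gamma_{\omega^j},
\]
which is \eqref{eq:main}.

For sharpness, apply Lemma~\ref{lem:construction} to the path $1\to\cdots\to w$, with $\xi_1=\frac12$ and $\xi_i=\frac13$ for $i>1$. Since $h_2(\frac13)-\frac13=\log_2\frac32$, the exponents add up to $1+(w-1)\log_2\frac32$.
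\end{IEEEproof}

It remains to prove Lemma~\ref{lem:line}. Fix $p_1,\ldots,p_w$, consider only weightings with $\Gamma_\omega>0$, and put
\[
  U_\omega=\frac{3V_\omega}{4\Gamma_\omega}.
\]
This function is non-decreasing, and it equals $\frac34$ for the empty weighting. We need a weighting of length $w$ with $U_\omega(1)\leq1$.

Let $\omega$ have length $i<w$ and write $z=\frac32p_{i+1}\in[0,\frac32]$. Appending a pair $(\alpha,\beta)$ gives a weighting $\omega'$ with
\begin{equation}
\label{eq:rec}
  U_{\omega'}(\rho)=\frac1g\sup_{0\leq r\leq1}U_\omega(r)\,e^{\rho h(r)}\alpha^r\beta^{1-r},
\end{equation}
provided that the \emph{gain} $g=z\alpha+(\frac32-z)\beta$ is positive.

The plan is to carry two weightings. One is usually extended by $(1,0)$, with gain $z$. The other is extended by a pair near $(\frac12,1)$, and we want its gain to be at least $z^{-1/2}$, so that the two cannot both fall behind. The pair $(\frac12,1)$ itself has gain $(3-z)/2$, which falls short at second order around $z=1$. A perturbation of the pair makes up the difference, but it raises $U_\omega(r)$ for small $r$. The following functions record this side effect.

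For $s\in[1,2]$ put $m=1+(s-1)^2$, so that $1\leq m\leq s$, and define
\begin{equation}
\label{eq:Phi}
  \Phi_s(r)=\max\big\{1,\ m^{1-3r},\ s^{1-6r}m^{3r}\big\}^{1/3}.
\end{equation}
The function $\ln\Phi_s$ is affine on $[0,\frac16]$ and on $[\frac16,\frac13]$, and vanishes on $[\frac13,1]$. Moreover, $\Phi_s(0)^3=s$ and $\Phi_s(\frac16)^6=m$. In particular, $\Phi_s(r)$ is non-decreasing in $s$.

We say that $\omega$ has \emph{type $[K]$} if $U_\omega(1)\leq1/K$. We say that it has \emph{type $[a,s]$} if
\[
  U_\omega(r)\leq a^{-1}\,2^{r-1}\Phi_s(r)\qquad\text{for all }r\in[0,1].
\]
Type $[a,s]$ implies type $[a]$. It also implies type $[a',s']$ whenever $0<a'\leq a$ and $s\leq s'\leq2$.

\begin{lemma}
\label{lem:moves}
Appending a pair acts on types as follows.
\begin{enumerate}
\item[(a)] If $z>0$, then $(1,0)$ turns $[K]$ into $[Kz]$.
\item[(b)] The pair $(1,1)$ turns $[K]$ into $[\frac34K,1]$.
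\item[(c)] If $z<\frac32$, then $(0,1)$ turns $[a,s]$ into $[(3-2z)as^{-1/3}]$.
\item[(d)] Suppose that $\frac{14}{11}\leq s\leq\frac74$ and
\begin{equation}
\label{eq:allowed}
  0<\Lambda\leq\min\Big\{\frac7{4s},\ \frac{10}{4+3s}\Big\}.
\end{equation}
Put $u=(2-\Lambda)^{1/3}$ and $v=\Lambda^{1/3}$, and let $g$ be the gain of $(u/2,v)$. This pair turns $[a,s]$ into $[ag,s']$ whenever $\max\{s\Lambda,2-\Lambda\}\leq s'\leq2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Parts (a)--(c) are read off from \eqref{eq:rec}. In (a) only $r=1$ contributes. In (b) the gain is $\frac32$ and $e^{\rho h(r)}\leq2^\rho$. In (c) only $r=0$ contributes, and $U_\omega(0)\leq s^{1/3}/(2a)$.

For (d), consider the three pairs $(X,Y)$ given by
\[
  (\Lambda,\,2-\Lambda),\quad
  \Big(m\Lambda,\,\frac{2-\Lambda}{m^2}\Big),\quad
  \Big(s\Lambda,\,\frac{(2-\Lambda)m^3}{s^5}\Big).
\]
All their entries lie in $(0,s']$. We claim that $X+Y\leq2$ in each case. For the first pair this is an equality.

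For the second pair the claim is equivalent to $f(s)\leq2/\Lambda$, where $f(s)=m+1/(m+1)$. The function $f$ is convex, being a convex increasing function of the convex function $m$. We have
\[
  f(\tfrac{14}{11})<1.56,\qquad f(\tfrac32)<1.7,\qquad f(\tfrac74)<2.
\]
It follows that $f(s)\leq(4+3s)/5$ on $[\frac{14}{11},\frac32]$ and $f(s)\leq8s/7$ on $[\frac32,\frac74]$. Both bounds are at most $2/\Lambda$ by \eqref{eq:allowed}.

For the third pair, $X+Y$ increases with $\Lambda$. Taking $\Lambda=7/(4s)$, we see that it suffices to prove
\[
  q(s)\coloneqq(8s-7)\,m^3/s^6\leq1 .
\]
The derivative of $q$ has the sign of $4s^3+16s^2-61s+42$. This polynomial is convex for $s>0$ and negative at $s=\frac{14}{11}$. Hence the maximum of $q$ on $[\frac{14}{11},\frac74]$ is at an endpoint. The endpoint values are $\frac{35}{11}(\frac{65}{98})^3$ and $7(\frac{25}{49})^3$, and both are below $0.93$. The claim follows.

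For each of the three pairs let
\[
  N(\rho)=\sup_{0\leq r\leq1}e^{-\rho(\ln2-h(r))}\big(X^{1-r}Y^r\big)^{1/3}.
\]
By \eqref{eq:rec} and \eqref{eq:Phi}, $U_{\omega'}(\rho)$ is at most $(ag)^{-1}2^{\rho-1}$ times the largest of the three values $N(\rho)$. So we must show that $N\leq\Phi_{s'}$. Using $\sup_re^{h(r)}A^{1-r}B^r=A+B$, we find
\begin{align*}
  N(0)^3&=\max\{X,Y\}\leq s',\\
  N(\tfrac16)^6&=\tfrac12(X^2+Y^2)\leq1+(s'-1)^2,\\
  N(\tfrac13)^3&=\tfrac12(X+Y)\leq1 .
\end{align*}
The middle inequality is clear if $X,Y\leq1$. If, say, $X>1$, it follows from $X^2+Y^2\leq X^2+(2-X)^2=2+2(X-1)^2$. Thus $N\leq\Phi_{s'}$ at $0$, $\frac16$ and $\frac13$. The function $\ln N$ is a supremum of non-increasing affine functions, so it is convex and non-increasing. Therefore $N\leq\Phi_{s'}$ on all of $[0,1]$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:line}]
For $t\in[1,\frac43]$ put
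\[
  s(t)=\frac{14}{9t-1},
\]
which decreases from $\frac74$ to $\frac{14}{11}$. We show by induction that, for each length $i=0,\ldots,w$, at least one of the following holds.
\begin{enumerate}
\item[(I)] Some weighting has type $[\frac43]$.
\item[(II)] For some $t\in[1,\frac43]$ there is a weighting of type $[t]$, and there is a possibly different weighting of type $[t^{-1/2},s(t)]$.
\end{enumerate}
Either statement for $i=w$ gives a weighting of type $[1]$, as required.

The empty weighting satisfies (I). If (I) holds at length $i$, then Lemma~\ref{lem:moves}(b) gives type $[1,1]$, so (II) holds at length $i+1$ with $t=1$. Assume now that (II) holds at length $i$. Write $s=s(t)$, $z=\frac32p_{i+1}$ and $t'=\max\{1,tz\}$.

\emph{Case 1: $t'\geq\frac43$.} Lemma~\ref{lem:moves}(a) gives (I).

\emph{Case 2: $(6t+8)/15\leq t'<\frac43$.} We apply Lemma~\ref{lem:moves}(d) with
\[
  s'=s(t'),\qquad\Lambda=\frac{s'}s=\frac{9t-1}{9t'-1}.
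\]
The first bound in \eqref{eq:allowed} says that $s'\leq\frac74$, and the second is equivalent to $t'\geq(6t+8)/15$. The condition $2-\Lambda\leq s'$ is equivalent to $18t'-9t\leq15$, which holds because $t'\leq\frac43$ and $t\geq1$. We claim that the gain satisfies
\begin{equation}
\label{eq:gain}
  g\geq\sqrt{t/t'}.
\end{equation}
This gives a weighting of type $[t'^{-1/2},s(t')]$. If $t'=1$, the same weighting has type $[t']$. Otherwise $t'=tz$, and Lemma~\ref{lem:moves}(a) supplies a weighting of type $[t']$. So \eqref{eq:gain} implies (II).

To prove \eqref{eq:gain}, note that $\Lambda\geq\frac8{11}$, so $v>u/2$ and the gain is a decreasing function of $z$. We may therefore replace $z$ by $t'/t\geq z$. Put $y=t/t'-1$. The assumptions of this case give $|y|\leq\frac14$. If $y=0$, then $u=v=1$ and $g=1$, so assume $y\neq0$. We have
\[
  \frac{\Lambda-1}y=\frac{9t'}{9t'-1}\in\Big[\frac{12}{11},\frac98\Big].
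\]
Write $v=\mu+\delta$ and $u=\mu-\delta$. From $u^3+v^3=2$ and $v^3-u^3=2(\Lambda-1)$ we obtain
\[
  \mu^3+3\mu\delta^2=1,\qquad\delta=\frac{\Lambda-1}{u^2+uv+v^2}.
\]
Since $(1-\delta^2)^3+3(1-\delta^2)\delta^2=1-\delta^6\leq1$, the first identity gives $\mu\geq1-\delta^2$. The denominator in the second is at most $\frac32(u^2+v^2)\leq3$, by the power mean inequality. It is at least $3uv=3(1-(\Lambda-1)^2)^{1/3}>2.9$, because $|\Lambda-1|\leq\frac9{32}$. Hence $\delta=\theta y$ with $\frac4{11}\leq\theta\leq\frac25$. With $z=1/(1+y)$ we now get
\begin{align*}
  (1+y)g&=\big(1+\tfrac32y\big)\mu+\tfrac32y\delta\\
  &\geq1+\tfrac32y+y^2\Big(\tfrac32\theta-\big(1+\tfrac32y\big)\theta^2\Big)\\
  &\geq1+\tfrac32y+y^2\,\frac{50-24y}{121}.
\end{align*}
The last step holds because the coefficient of $y^2$ increases with $\theta$ on $[\frac4{11},\frac25]$.

On the other hand, Taylor's formula gives $(1+y)^{3/2}=1+\frac32y+y^2R(y)$, where
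\[
  R(y)=\frac34\int_0^1(1-\eta)(1+\eta y)^{-1/2}\,d\eta
\]
is convex. We have $R(-\frac14)=6\sqrt3-10<\frac{56}{121}$ and $R(\frac14)=10\sqrt5-22<\frac{44}{121}$. Thus $R(y)\leq(50-24y)/121$ for $|y|\leq\frac14$. It follows that $g\geq\sqrt{1+y}$, which is \eqref{eq:gain}.

\emph{Case 3: $t'<(6t+8)/15$.} Here $t>\frac76$ and
\[
  z<z_0\coloneqq\frac{6t+8}{15t}\in\Big[\frac45,\frac67\Big].
\]
Put $t''=\max\{1,\,4t/(3-z_0)^2\}$, so that $1\leq t''\leq t$. Apply Lemma~\ref{lem:moves}(d) with $\Lambda=1$ and $s'=s(t'')\geq s$. The gain is $(3-z)/2\geq(3-z_0)/2$, so we obtain a weighting of type $[t''^{-1/2},s(t'')]$. If $t''=1$, this proves (II).

Otherwise we use Lemma~\ref{lem:moves}(c), which gives a weighting of type $[(3-2z_0)t^{-1/2}s^{-1/3}]$. Since $1/t=(15z_0-6)/8$, this weighting has type $[t'']$ provided that
\begin{equation}
\label{eq:case3}
  \Big(\frac{3-z_0}2\Big)^2(3-2z_0)\,\frac{15z_0-6}8\ \geq\ t^{1/2}s^{1/3}.
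\end{equation}
The left side is log-concave in $z_0$ on $[\frac45,\frac67]$. Its endpoint values are $\frac{2541}{2000}$ and $\frac{6075}{4802}$, so it exceeds $1.26$ throughout. The function $t^3s(t)^2$ increases on $[1,\frac43]$, and its value at $\frac43$ is $\frac{64}{27}\cdot\frac{196}{121}<4$. So the right side of \eqref{eq:case3} is less than $2^{1/3}<1.26$. Hence (II) holds with $t''$, and the induction is complete.
\end{IEEEproof}

The pair $(1,0)$ restricts a family to the words with a zero in a given coordinate. This restriction is the induction step in \cite{hk} and \cite{jan}. The proof for cancellative pairs in \cite{fh} also ends in a one-coordinate inequality, and treating coordinates one at a time is the usual way to tensorize hypercontractive inequalities, which are the tool of \cite{chang}. The additional ingredient here is Lemma~\ref{lem:line}, whose constant $\frac43$ does not grow with the length of the chain.

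Theorem~\ref{thm:main} identifies all patterns of pairwise cancellation for which Tolhuizen's rate $\log_2\frac32$ per family is optimal.

\begin{corollary}
\label{cor:digraph}
Let $D$ be a directed graph on $k$ vertices, with loops allowed. The inequality
\begin{equation}
\label{eq:cyc}
  \prod_{i=1}^k|\A_i|\leq\big(\tfrac32\big)^{kn}
\end{equation}
holds for all $n$ and all $D$-systems if and only if the vertices of $D$ can be covered by disjoint directed cycles. When it holds, it is attained up to a factor $2^{o(n)}$.
\end{corollary}
\begin{IEEEproof}
Let $P$ be the product of the sizes of the families on a directed cycle of length $\ell$. Going around the cycle $d$ times produces a cancellative chain, so $P^d\leq(4/3)^n(3/2)^{d\ell n}$ by \eqref{eq:main}. Letting $d\to\infty$ gives $P\leq(3/2)^{\ell n}$. Multiplying over the cycles of a cover gives \eqref{eq:cyc}. Sharpness follows from Lemma~\ref{lem:construction} with all $\xi_i=\frac13$.

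Suppose that there is no such cover. Then there is no permutation $\pi$ with $i\to\pi(i)$ for all $i$. By Hall's theorem, some vertex set $I$ has an out-neighborhood $J$ with $|J|<|I|$. Apply Lemma~\ref{lem:construction} with $\xi_j=\frac13-\epsilon$ on $J$ and $\xi_j=\frac13$ elsewhere. Since $h_2'(\frac13)=1$, the exponents add up to at least
\[
  k\log_2\tfrac32+(|I|-|J|)\epsilon-O(\epsilon^2).
\]
So \eqref{eq:cyc} fails for small $\epsilon>0$ and large $n$.
\end{IEEEproof}

A single loop gives the Frankl--F\"uredi bound, and a cycle of length two gives the theorem of Fang and Huang. Neither result was used above.

We finally return to the AAS channel, and allow the encoder some memory. In that channel the receiver sees the order in which pulses arrive on the $n$ lines. Pulses on one line keep their order. The only other restriction is the no switch assumption: all pulses of transmission $k$ arrive before any pulse of transmission $k+2$ or later. Zero latency means that the first $k$ transmissions are correctly decoded as soon as all their pulses have arrived.

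Say that a code \emph{has $S$ states} if its codewords are the label sequences of the paths through a trellis with $w$ sections and at most $S$ vertices at each depth. Edges are labeled by words in $\{0,1\}^n$, and parallel edges are allowed. Memoryless codes are those with one state.

\begin{corollary}
\label{cor:states}
For the channel \eqref{eq:channel}, and also for the AAS channel, a zero-error zero-latency code with $n$ lines, $w$ transmissions and $S$ states has at most $S^{w+1}\big(2(3/2)^{w-1}\big)^n$ codewords. As $w\to\infty$, its rate per line is therefore at most
\[
  \log_2\tfrac32+\tfrac1n\log_2S .
\]
\end{corollary}
\begin{IEEEproof}
Fixing the sequence of trellis vertices leaves a memoryless subcode, and there are at most $S^{w+1}$ such sequences. By Theorem~\ref{thm:main}, it suffices to show that the codebooks of a nonempty memoryless zero-latency code form a cancellative chain. For the channel \eqref{eq:channel} this was shown in the Introduction.

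For the AAS channel, let $\A_k$ be the codebook of transmission $k$. Suppose that $x\vee b=x'\vee b$, where $x,x'\in\A_k$ and $b\in\A_{k+1}$. Take two codewords that agree before transmission $k$ and continue with $x,b$ and with $x',b$, respectively. Deliver their common beginning first, and then one pulse on each line of $x\vee b$, in a fixed order. This arrival sequence is possible for both codewords, and in both cases it contains all pulses of the first $k$ transmissions. Zero latency forces $x=x'$.
\end{IEEEproof}

Thus, on either channel, long zero-latency codes of rate $\log_2\phi-o(1)$ need at least $(\log_2\phi-\log_2\frac32-o(1))n\approx0.109\,n$ bits of state. On the channel \eqref{eq:channel}, the best asymptotic rate with $o(n)$ bits of state is exactly $\log_2\frac32$. On the AAS channel we have proved only the upper bound. Alternating constant-weight codebooks between two halves of the lines achieves rate $\frac12$ there, and the exact memoryless rate between $\frac12$ and $\log_2\frac32$ is not determined here.

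\end{document}
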